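\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}

\newcommand{\XX}{\mathcal X}
\newcommand{\DD}{\mathcal D}
\newcommand{\RR}{\mathbb R}
\newcommand{\RP}{\left[0,+\infty\right[}
\newcommand{\RPP}{\left]0,+\infty\right[}
\newcommand{\pair}[2]{\langle{#1},{#2}\rangle}
\newcommand{\menge}[2]{\big\{{#1}\mid{#2}\big\}}
\newcommand{\wid}{\operatorname{wd}}
\newcommand{\diam}{\operatorname{diam}}
\renewcommand{\theenumi}{\textup{(\roman{enumi})}}
\renewcommand{\labelenumi}{\theenumi}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{\bfseries The Baillon-Haddad Theorem on Convex Sets:\\
Arbitrary Norms and H\"older Gradients}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
The Baillon-Haddad theorem says that a $\beta$-Lipschitz gradient of a
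convex function is $1/\beta$-cocoercive. We prove it on every convex
set with dense affine hull in an arbitrary normed space, which answers
a question of D. and G. Wachsmuth. We then treat $\alpha$-H\"older
gradients with $\alpha<1$, for which the shape of the domain matters.
For every such domain and every pair of its points, we find the best
cocoercivity estimate up to a factor that depends on $\alpha$ alone.
This characterizes the domains on which a H\"older Baillon-Haddad
theorem holds with a uniform constant, and it gives sharp rates of
blow-up on thin domains; the worst rate is not the same in dimensions
two and three. On the whole space, we show that the classical constant
$2\alpha/(1+\alpha)$ cannot be improved.
\end{abstract}

\noindent
\textbf{2020 Mathematics Subject Classification:}\\
Primary 47H05, 26B25; Secondary 26B35, 46B20, 52A41, 90C25.

\noindent
\textbf{Key Words:}\\
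Baillon-Haddad theorem, cocoercivity, convex function, H\"older
gradient, normed space, uniform smoothness, width.

\section{Introduction}

In this paper, $\XX$ is a real normed space of dimension at least $2$,
$\pair{\cdot}{\cdot}$ is its pairing with the dual $\XX^*$, and $C$ is
a convex subset of $\XX$ whose affine hull is dense. Thus, $C$ may be
any nonempty open convex set, but it may also have empty interior. We
denote by $\DD(C)$ the class of convex functions $f\colon C\to\RR$ that
admit a gradient, that is, a (necessarily unique) operator
$\nabla f\colon C\to\XX^*$ such that
\begin{equation}
\label{e:grad}
(\forall x\in C)(\forall y\in C)\quad
\lim_{t\downarrow 0}\frac{f(x+t(y-x))-f(x)}{t}
=\pair{y-x}{\nabla f(x)}.
\end{equation}
Let $f\in\DD(C)$, set $J_f(x,y)=\pair{x-y}{\nabla f(x)-\nabla f(y)}$,
and let $\alpha\in\left]0,1\right]$. We write $S(f)$, $H(f)$, and
$K(f)$, respectively, for the smallest $\beta\in\RP$ such that
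\begin{align}
J_f(x,y)&\leq\beta\|x-y\|^{1+\alpha}
&&\text{(smoothness),}\label{e:S}\\
\|\nabla f(x)-\nabla f(y)\|&\leq\beta\|x-y\|^{\alpha}
&&\text{(H\"older continuity),}\label{e:H}\\
\|\nabla f(x)-\nabla f(y)\|^{1+\alpha}&\leq\beta J_f(x,y)^{\alpha}
&&\text{(cocoercivity)}\label{e:K}
\end{align}
holds for all $x$ and $y$ in $C$, the value being $+\infty$ if there is
no such $\beta$. These quantities are positively homogeneous in $f$,
and $S(f)\leq H(f)\leq K(f)$. The best constants in the reverse
inequalities are
\begin{equation}
\label{e:kappa}
\kappa_{SH}=\sup_{S(f)\leq 1}H(f),\qquad
\kappa_{SK}=\sup_{S(f)\leq 1}K(f),\qquad
\kappa_{HK}=\sup_{H(f)\leq 1}K(f),
\end{equation}
where $f$ ranges over $\DD(C)$. For $\alpha=1$, \eqref{e:K} is the
$1/\beta$-cocoercivity of $\nabla f$, and the following classical result
reads $\kappa_{HK}=1$.

\begin{theorem}[Baillon-Haddad]
\label{t:BH}
\emph{\cite[Corollaire~10]{Bail77}}
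Suppose that $\XX$ is a Banach space, let $f\in\DD(\XX)$, and let
$\beta\in\RPP$. If $\nabla f$ is $\beta$-Lipschitz continuous, then it is
$1/\beta$-cocoercive.
\end{theorem}

Bauschke and Combettes \cite[Theorem~2.1]{Baus10} turned
Theorem~\ref{t:BH} into a list of equivalent properties of a function
defined on a whole Hilbert space (see also \cite{Byrn15}). Building on
\cite{Dunn76}, they also proved it for $C^2$ functions on open convex
subsets of a Hilbert space \cite[Theorem~3.3]{Baus10}. The $C^2$
assumption was removed by P\'erez-Aros and Vilches \cite{Pere21}, and
D. and G. Wachsmuth \cite{Wach22} found a short proof. These local
results use the Hilbertian fact that $T$ is $1$-cocoercive precisely when
$2T-\operatorname{Id}$ is nonexpansive. The case of open convex subsets
of Banach spaces is left open in \cite[Remark~3.2(ii)]{Wach22}.

For $\alpha<1$ and $C=\XX$, the bound
$\kappa_{SK}\leq((1+\alpha)/(2\alpha))^\alpha$ is a standard consequence
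of the duality between uniform smoothness and uniform convexity
\cite[Section~3.5]{Zali02}; versions of it appear in
\cite{Berg20,Ying17,Zoll26}. The usual argument takes a step from $x$ or
$y$ in a prescribed direction, and such a step may leave a general
domain. On domains, the closest work known to us is that of Kry\v{s}tof
and Zaj\'{\i}\v{c}ek \cite{Krys21} and Kry\v{s}tof \cite{Krys24}, who
study the passage from \eqref{e:S} (with an absolute value) to
\eqref{e:H} for functions that need not be convex. They do not consider
cocoercivity.

In Section~\ref{sec:2} we prove an inequality that is valid for a general
modulus of smoothness, and we deduce that
\begin{equation}
\kappa_{SH}=\kappa_{SK}=\kappa_{HK}=1\quad\text{if}\quad\alpha=1,
\end{equation}
whatever $\XX$ and $C$ may be. In Section~\ref{sec:3} we show that, for
$\alpha<1$, the same inequality is optimal up to a constant on every
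domain and at every pair of points. It follows that
\begin{equation}
\kappa_{SH}\asymp\theta^{-(1-\alpha)/2},\qquad
\kappa_{SK}\asymp\theta^{-(1-\alpha^2)/2},\qquad
\theta^{-\alpha(1-\alpha)}\lesssim\kappa_{HK}
\lesssim\theta^{-(1-\alpha^2)/2},
\end{equation}
where $\theta$ is the thickness of $C$, defined in \eqref{e:theta} below.
The lower bound on $\kappa_{HK}$ gives its true order in the plane, and
the upper bound does so whenever $C$ contains a line. In
Section~\ref{sec:4} we compute $\kappa_{HK}$ and $\kappa_{SK}$ exactly
for $C=\XX$.

{\bfseries Notation and background.}
The closed ball with center $m$ and radius $\tau$ is $B(m;\tau)$. For
$m\in C$ and $\tau\in\RPP$, we set $C_{m,\tau}=C\cap B(m;\tau)$. The
width of this set is
\begin{equation}
\wid(m,\tau)=\inf_{u\in\XX^*,\,\|u\|=1}\;
\sup_{p,q\in C_{m,\tau}}\pair{q-p}{u}\in[0,2\tau],
\end{equation}
and the thickness of $C$ is
\begin{equation}
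\label{e:theta}
\theta=\inf\menge{\wid(m,\tau)/\tau}
{m\in C,\;\tau\in\RPP,\;\tau\leq\diam C}\in[0,2].
\end{equation}
A negative power of $0$ is $+\infty$. We write $A\lesssim B$ if
$A\leq\kappa B$ for some $\kappa\in\RPP$ that depends only on $\alpha$,
and $A\asymp B$ if $A\lesssim B\lesssim A$. If $f\in\DD(C)$ and
$x,y\in C$, then $t\mapsto f(x+t(y-x))$ is convex and differentiable on
$[0,1]$. Its derivative $t\mapsto\pair{y-x}{\nabla f(x+t(y-x))}$ is
therefore increasing and continuous, and $J_f\geq 0$. The Bregman
distance of $f$ is $D_f(y,x)=f(y)-f(x)-\pair{y-x}{\nabla f(x)}$. It
satisfies
\begin{equation}
\label{e:breg}
D_f(y,x)=\int_0^1J_f\big(x,x+t(y-x)\big)\frac{dt}{t}
\quad\text{and}\quad
D_f(y,x)+D_f(x,y)=J_f(x,y).
\end{equation}
The facts of convex analysis that we use can be found in
\cite{Rock70,Zali02}.

\section{A Baillon-Haddad theorem in normed spaces}
\label{sec:2}

Let $\omega\colon\RP\to\RP$ be an increasing function such that
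$\int_0^1\omega(r)\,dr/r<+\infty$, and set
\begin{equation}
\Omega\colon\RP\to\RP\colon r\mapsto r\int_0^1\omega(tr)\frac{dt}{t}.
\end{equation}
Then $\Omega$ is continuous and increasing. If
$\omega(r)=\beta r^\alpha$, then $\Omega(r)=\beta r^{1+\alpha}/\alpha$.
We consider functions $f\in\DD(C)$ that satisfy
\begin{equation}
\label{e:omega}
(\forall x\in C)(\forall y\in C)\quad
J_f(x,y)\leq\|x-y\|\,\omega(\|x-y\|).
\end{equation}
Our first step compares the gradient at one vertex of a triangle with the
increment of $f$ along the opposite side. No point outside the triangle
is used.

\begin{proposition}
\label{p:triangle}
Suppose that $f\in\DD(C)$ satisfies \eqref{e:omega}, let $x$, $p$, and
$q$ be in $C$, and set $z_s=p+s(q-p)$ for $s\in[0,1]$. Then
\begin{equation}
\label{e:triangle}
\big|f(q)-f(p)-\pair{q-p}{\nabla f(x)}\big|^2
\leq\Omega(\|q-p\|)\int_0^1J_f(x,z_s)\,ds.
\end{equation}
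\end{proposition}
\begin{proof}
On the open triangle $\menge{(a,b)\in\RR^2}{0<b<a<1}$, define
$F(a,b)=f(x+a(p-x)+b(q-p))$. This function is convex and, by
\eqref{e:grad}, its directional derivatives are linear. Hence it is of
class $C^1$ \cite[Theorem~25.2 and Corollary~25.5.1]{Rock70}. For
$(t,s)\in[0,1]^2$, set
\begin{equation*}
U(t,s)=\pair{z_s-x}{\nabla f(x+t(z_s-x))},\qquad
V(t,s)=\pair{q-p}{\nabla f(x+t(z_s-x))}.
\end{equation*}
With $e_s=(1,s)$ and $e=(0,1)$, we have, in the interior of the square,
\begin{equation}
\label{e:UV}
U(t,s)=F'(t,ts)e_s\quad\text{and}\quad V(t,s)=F'(t,ts)e.
\end{equation}
We claim that, for all $\varepsilon$ and $\delta$ in
$\left]0,1/2\right[$,
\begin{multline}
\label{e:CS}
\bigg|\int_\delta^{1-\delta}
\big(V(1-\varepsilon,s)-V(\varepsilon,s)\big)ds\bigg|^2\\
\leq\int_\delta^{1-\delta}
\big(U(1-\varepsilon,s)-U(\varepsilon,s)\big)ds
\int_\varepsilon^{1-\varepsilon}
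\big(V(t,1-\delta)-V(t,\delta)\big)\frac{dt}{t}.
\end{multline}
Indeed, if $U$ and $V$ are given by \eqref{e:UV} with a convex function
$F$ of class $C^2$, then $\partial_tU=F''(e_s,e_s)$,
$\partial_tV=F''(e_s,e)$, and $\partial_sV=tF''(e,e)$. Since $F''$ is
symmetric and positive semidefinite,
$|\partial_tV|\leq\sqrt{\partial_tU}\sqrt{\partial_sV/t}$. Integrating
over $[\varepsilon,1-\varepsilon]\times[\delta,1-\delta]$ and using the
Cauchy-Schwarz inequality gives \eqref{e:CS}. In general, we apply this
to mollifications of $F$ and pass to the limit. This is legitimate
because \eqref{e:CS} involves only the values of $F'$ on a compact subset
of the open triangle.

By monotonicity along segments and \eqref{e:omega},
\begin{align*}
0&\leq U(1-\varepsilon,s)-U(\varepsilon,s)\leq U(1,s)-U(0,s)=J_f(x,z_s),\\
0&\leq V(t,1-\delta)-V(t,\delta)\leq V(t,1)-V(t,0)
\leq\|q-p\|\,\omega(t\|q-p\|).
\end{align*}
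The function $s\mapsto J_f(x,z_s)$ is measurable, being the pointwise
limit on $\left]0,1\right[$ of the continuous functions
$U(1-\varepsilon,\cdot)-U(\varepsilon,\cdot)$. Thus, the right-hand side
of \eqref{e:CS} is at most that of \eqref{e:triangle}. Finally, for
$t\in\left]0,1\right[$,
\begin{equation*}
\int_0^1V(t,s)\,ds=\frac{f(x+t(q-x))-f(x+t(p-x))}{t},
\end{equation*}
which tends to $f(q)-f(p)$ as $t\uparrow 1$ and to
$\pair{q-p}{\nabla f(x)}$ as $t\downarrow 0$. It remains to let
$\delta\downarrow 0$ and then $\varepsilon\downarrow 0$ in \eqref{e:CS}.
\end{proof}

All our upper bounds on general domains come from the next inequality.

\begin{theorem}
\label{t:master}
Suppose that $f\in\DD(C)$ satisfies \eqref{e:omega}, let $x$ and $y$ be
in $C$, set $m=(x+y)/2$, and let $\tau\in\RPP$. Then, for every
$v\in\overline{C_{m,\tau}-C_{m,\tau}}$,
\begin{equation}
\label{e:master1}
|\pair{v}{\nabla f(x)-\nabla f(y)}|\leq\sqrt{\Omega(\|v\|)}
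\Big(\sqrt{J_f(x,y)}+4\sqrt{\Omega(\tau)}\Big).
\end{equation}
In particular, if $\rho=\wid(m,\tau)>0$, then
\begin{equation}
\label{e:master2}
\|\nabla f(x)-\nabla f(y)\|\leq\frac{\sqrt{\Omega(\rho)}}{\rho}
\Big(\sqrt{J_f(x,y)}+4\sqrt{\Omega(\tau)}\Big).
\end{equation}
\end{theorem}
\begin{proof}
Set $E=2\sup_{z\in C_{m,\tau}}(J_f(x,z)+J_f(y,z))$, which is finite by
\eqref{e:omega}. Apply Proposition~\ref{p:triangle} at $x$ and at $y$.
Since $\sqrt{a}+\sqrt{b}\leq\sqrt{2(a+b)}$, we get, for all $p$ and $q$ in
$C_{m,\tau}$,
\begin{multline}
\label{e:two}
\big|f(q)-f(p)-\pair{q-p}{\nabla f(x)}\big|
+\big|f(q)-f(p)-\pair{q-p}{\nabla f(y)}\big|\\
\leq\sqrt{E\,\Omega(\|q-p\|)}.
\end{multline}
We now use \eqref{e:two} to bound $E$ itself. Let $z\in C_{m,\tau}$. Then
\begin{align*}
J_f(x,z)+J_f(y,z)
&=\tfrac12J_f(x,y)+\pair{z-m}{2\nabla f(z)-\nabla f(x)-\nabla f(y)}\\
&=\tfrac12J_f(x,y)+2D_f(m,z)
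+\big(f(z)-f(m)-\pair{z-m}{\nabla f(x)}\big)\\
&\quad+\big(f(z)-f(m)-\pair{z-m}{\nabla f(y)}\big).
\end{align*}
By \eqref{e:breg} and \eqref{e:omega},
$D_f(m,z)\leq\tau\int_0^1\omega(t\tau)\,dt\leq\Omega(\tau)$. By
\eqref{e:two} with $(p,q)=(m,z)$, the last two terms add up to at most
$\sqrt{E\,\Omega(\tau)}$. Taking the supremum over $z$ yields
$E\leq J_f(x,y)+4\Omega(\tau)+2\sqrt{E\,\Omega(\tau)}$, that is,
$\big(\sqrt{E}-\sqrt{\Omega(\tau)}\big)^2\leq J_f(x,y)+5\Omega(\tau)$.
Therefore
\begin{equation*}
\sqrt{E}\leq\sqrt{J_f(x,y)}+4\sqrt{\Omega(\tau)}.
\end{equation*}
The left-hand side of \eqref{e:two} is at least
$|\pair{q-p}{\nabla f(x)-\nabla f(y)}|$, and \eqref{e:master1} follows by
continuity in $v$. Lastly, the support function of the closed convex set
$\overline{C_{m,\tau}-C_{m,\tau}}$ is at least $\rho\|\cdot\|$. By
separation, this set contains $B(0;\rho)$. Taking the supremum over
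$\|v\|=\rho$ gives \eqref{e:master2}.
\end{proof}

For a linear modulus, the factor $\sqrt{\Omega(\rho)}/\rho$ is constant
and the geometry of $C$ plays no role. This leads to the following
extension of Theorem~\ref{t:BH}.

\begin{theorem}
\label{t:lip}
Let $f\in\DD(C)$ and let $\beta\in\RPP$. The four properties below are
equivalent.
\begin{enumerate}
\item\label{t:lipi}
$\nabla f$ is $\beta$-Lipschitz continuous on $C$.
\item\label{t:lipii}
$(\forall x\in C)(\forall y\in C)$ $D_f(y,x)\leq\beta\|x-y\|^2/2$.
\item\label{t:lipiii}
$(\forall x\in C)(\forall y\in C)$ $J_f(x,y)\leq\beta\|x-y\|^2$.
\item\label{t:lipiv}
$\nabla f$ is $1/\beta$-cocoercive on $C$.
\end{enumerate}
\end{theorem}
\begin{proof}
\ref{t:lipi}$\Rightarrow$\ref{t:lipii}$\Rightarrow$\ref{t:lipiii}:
These follow from the two identities in \eqref{e:breg}.

\ref{t:lipiii}$\Rightarrow$\ref{t:lipiv}:
Let $x,y\in C$, set $m=(x+y)/2$, and let $\tau\in\RPP$.
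Theorem~\ref{t:master} with $\Omega(r)=\beta r^2$ gives
\begin{equation}
\label{e:lip}
|\pair{v}{\nabla f(x)-\nabla f(y)}|
\leq\|v\|\Big(\sqrt{\beta J_f(x,y)}+4\beta\tau\Big)
\end{equation}
for every $v\in C_{m,\tau}-C_{m,\tau}$. If $p,q\in C$, then $m+t(p-m)$ and
$m+t(q-m)$ lie in $C_{m,\tau}$ for small $t>0$. By homogeneity,
\eqref{e:lip} therefore holds on $\bigcup_{t>0}t(C-C)$. This set is the
linear span of $C-C$, and it is dense. Hence
$\|\nabla f(x)-\nabla f(y)\|\leq\sqrt{\beta J_f(x,y)}+4\beta\tau$. Now let
$\tau\downarrow 0$.

\ref{t:lipiv}$\Rightarrow$\ref{t:lipi}:
We have $J_f(x,y)\leq\|x-y\|\,\|\nabla f(x)-\nabla f(y)\|$.
\end{proof}

\begin{remark}
We relate Theorem~\ref{t:lip} to earlier work.
\begin{itemize}
\item[(a)]
For an open convex subset of a Banach space, the equivalence of
\ref{t:lipi}--\ref{t:lipiii} is in \cite[Theorem~3.1]{Wach22}. Whether
they imply \ref{t:lipiv} is the question of
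\cite[Remark~3.2(ii)]{Wach22}. The proof of Proposition~\ref{p:triangle}
shares with \cite{Baus10,Dunn76} the use of the positivity of the Hessian,
and with \cite{Pere21} the reduction to finite dimensions.
\item[(b)]
The theorem covers sets with empty interior, such as
$\menge{x\in L^2(0,1)}{0\leq x\leq 1}$. The density assumption cannot be
dropped. The function $(a,b)\mapsto ab$ is convex on the line $b=0$, as
noted in \cite{Dror20}, and its gradient is nonexpansive there but not
cocoercive.
\item[(c)]
In a Hilbert space, \ref{t:lipiii} says that $\beta\|\cdot\|^2/2-f$ is
convex. Theorem~\ref{t:lip} thus extends the equivalence of items (i),
(ii), and (vi) of \cite[Theorem~2.1]{Baus10}. The other items there
amount to representing $f$ as a Moreau envelope. They do not carry over
to domains, since Drori \cite[Section~2]{Dror20} constructed a convex
function with a nonexpansive gradient on a half-plane that has no such
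extension to the plane.
\end{itemize}
\end{remark}

\section{A sharp H\"older Baillon-Haddad theorem}
\label{sec:3}

In this section, $\alpha\in\left]0,1\right[$. Two propositions will show
that the width in \eqref{e:master2} cannot be avoided. The first places a
convex set that is thin at one scale inside a thin wedge.

\begin{proposition}
\label{p:wedge}
Suppose that $0\in C$ and that $\wid(0,\tau)<\vartheta\tau$, where
$\tau\in\RPP$ and $\vartheta\in\left]0,1/2\right]$. Then there exist $u$
and $e$ in $\XX^*$ such that $1/2\leq\|u\|\leq 3/2$, $\|e\|\leq 1$, and
\begin{equation}
\label{e:wedge}
(\forall z\in C)\quad|\pair{z}{u}|\leq\vartheta(\tau+\pair{z}{e}).
\end{equation}
\end{proposition}
\begin{proof}
There is a unit vector $u_0\in\XX^*$ such that
$|\pair{\cdot}{u_0}|\leq\vartheta\tau$ on $C_{0,\tau}$. If $z\in C$ and
$\|z\|>\tau$, then $\tau z/\|z\|\in C_{0,\tau}$. Hence
$\pm\pair{\cdot}{u_0}/\vartheta-\tau\leq\|\cdot\|$ on $C$. For each sign,
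the Hahn-Banach sandwich theorem provides a continuous affine function
that majorizes the left-hand side on $C$ and minorizes $\|\cdot\|$ on
$\XX$. Its value at $0$ is nonpositive and its linear part $e_\pm$ has
norm at most $1$. Thus
$\pm\pair{\cdot}{u_0}\leq\vartheta(\tau+\pair{\cdot}{e_\pm})$ on $C$.
Take $u=u_0-\vartheta(e_+-e_-)/2$ and $e=(e_++e_-)/2$.
\end{proof}

The second proposition constructs the extremal functions on a model
wedge. The function $h$ below is a localized relative of the function
$(a,b)\mapsto ab$ used on a strip in \cite[Example~5.1]{Krys21}. The
difficulty here is to make it convex without making $J$ large.

\begin{proposition}
\label{p:model}
Let $\tau$ and $\vartheta$ be in $\left]0,1\right]$, set
$s=\tau^\alpha\vartheta^{-(1-\alpha)/2}$, and consider the subset
$W=\menge{(a,b,c)}{c\geq\tau,\;|b|\leq\vartheta c}$ of the Euclidean space
$\RR^3$. There exist functions $g$ and $h$, of class $C^2$ on
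$\{c>0\}$, with the following properties.
\begin{enumerate}
\item\label{p:modeli}
$g+h$ and $g-h$ are convex on $W$.
\item\label{p:modelii}
On $W$, $\nabla g$ and $\nabla h$ are $\alpha$-H\"older continuous with
constants $\lesssim 1$ and $\lesssim s$, respectively.
\item\label{p:modeliii}
If $P_\pm=(\pm 1/2,b_\pm,c_\pm)\in W$ and $c_\pm\leq 3\tau$, then
$J_g(P_-,P_+)\lesssim\tau^{1+\alpha}$ and
$\nabla h(P_+)-\nabla h(P_-)=(0,s,0)$.
\end{enumerate}
\end{proposition}
\begin{proof}
Write $\zeta=(a,c)$. We fix three functions on $\RR^2$, independently of
all parameters.
\begin{itemize}
\item
$\psi$ is smooth, has compact support in $\{|\zeta|<4\}$, equals $0$ near
$\{-1/2\}\times[0,3]$, and equals $1$ near $\{1/2\}\times[0,3]$.
\item
$k$ is smooth, has compact support in $\{|\zeta|<6\}$, and equals
$|\zeta|^2$ for $|\zeta|\leq 5$.
\item
$Q(\zeta)=\phi(|\zeta|)$, where $\phi(0)=\phi'(0)=0$ and
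$\phi''(t)=\max\{0,(t-4)(7-t)\}$. Thus $Q$ is convex and of class $C^2$,
it vanishes for $|\zeta|\leq 4$, its first and second derivatives are
bounded, and its Hessian is positive definite for $5\leq|\zeta|\leq 6$.
\end{itemize}
With $M$ and $N$ to be chosen in terms of $\alpha$ only, set
$g_1=\vartheta^{\alpha-1}b^2c^{\alpha-1}$, $g_2=k(\zeta)c^{1+\alpha}$, and
\begin{equation}
g=M\big(g_1+g_2+Nc^{1+\alpha}+NQ(\zeta)\big),\qquad h=sb\,\psi(\zeta).
\end{equation}

\ref{p:modeli}:
Primes denote derivatives at a point of $W$ in a direction
$(\dot a,\dot b,\dot c)$. Put $\dot\zeta=(\dot a,\dot c)$ and
\begin{equation*}
T_1=(\vartheta c)^{\alpha-1}\dot b^2,\qquad
T_2=c^{1+\alpha}|\dot\zeta|^2,\qquad
T_3=c^{\alpha-1}\dot c^2.
\end{equation*}
On $W$, we have
\begin{equation}
\label{e:W}
\vartheta^{(\alpha-1)/2}|b|\leq c,\qquad
s\leq\vartheta^{(\alpha-1)/2}c^\alpha,\qquad
s|b|\leq c^{1+\alpha}.
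\end{equation}
Differentiation gives $(c^{1+\alpha})''=\alpha(1+\alpha)T_3$ and
\begin{align}
g_1''&=2T_1-4(1-\alpha)\vartheta^{\alpha-1}bc^{\alpha-2}\dot b\dot c
+(1-\alpha)(2-\alpha)\vartheta^{\alpha-1}b^2c^{-2}T_3,\label{e:g1}\\
g_2''&=c^{1+\alpha}k''+2(1+\alpha)c^\alpha k'\dot c
+\alpha(1+\alpha)kT_3,\label{e:g2}\\
h''&=2s\dot b\,\psi'+sb\,\psi''.\label{e:h}
\end{align}
By \eqref{e:W}, the middle term in \eqref{e:g1} has modulus at most
$4\sqrt{T_1T_3}$, and the last one lies in $[0,2T_3]$. Hence
$g_1''\geq T_1-4T_3$. The middle term in \eqref{e:g2} has modulus
$\lesssim\sqrt{T_2T_3}$, and the first one equals $2T_2$ when
$|\zeta|\leq 5$. Hence, for some absolute constant $\nu$,
\begin{equation*}
g_2''\geq
\begin{cases}
T_2-\nu T_3,&\text{if}\;\;|\zeta|\leq 5;\\
-\nu(T_2+T_3),&\text{if}\;\;5\leq|\zeta|\leq 6;\\
0,&\text{if}\;\;|\zeta|\geq 6.
\end{cases}
\end{equation*}
In the second case, $T_2\leq 36|\dot\zeta|^2\lesssim Q''$. We can
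therefore fix $N$ so that $g''\geq 0$ on $W$ and $g''\geq M(T_1+T_2)$ at
the points of $W$ where $|\zeta|\leq 5$. On the other hand, $h''=0$ where
$|\zeta|\geq 4$, while \eqref{e:W} and \eqref{e:h} give
$|h''|\lesssim\sqrt{T_1T_2}+T_2$ on $W$. Thus $g''\geq|h''|$ on $W$ once
$M$ is large enough.

\ref{p:modelii}:
We have $g_1=\chi(b,\vartheta c)$, where $\chi(b,r)=b^2r^{\alpha-1}$ on
the convex cone $\{r>0,\;|b|\leq r\}$. On this cone,
$|\nabla\chi(\xi)|\lesssim|\xi|^\alpha$ and
$|\nabla^2\chi(\xi)|\lesssim|\xi|^{\alpha-1}$. Using the second bound if
$|\xi-\xi'|\leq|\xi|/2$, and the first one otherwise, we get
$|\nabla\chi(\xi)-\nabla\chi(\xi')|\lesssim|\xi-\xi'|^\alpha$. Since
$\vartheta\leq 1$, the same estimate holds for $\nabla g_1$ on $W$. Next,
$\nabla g_2$ is the product of $\min\{c,6\}^\alpha$ and a smooth compactly
supported function of $\zeta$, the function $c\mapsto c^\alpha$ is
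$\alpha$-H\"older continuous, and $\nabla Q$ is bounded and Lipschitz
continuous. This proves the claim for $g$. Finally, $|b|\leq 4$ at the
points of $W$ where $|\zeta|\leq 4$. Hence the first and second
derivatives of $h$ are $\lesssim s$ on the convex set $W$, which proves
the claim for $h$.

\ref{p:modeliii}:
On $[P_-,P_+]$ we have $\tau\leq c\leq 3\tau$ and $|\zeta|<4$, so $Q$
vanishes near this segment. The direction $P_+-P_-$ satisfies $\dot a=1$,
$|\dot b|\leq 6\vartheta\tau$, and $|\dot c|\leq 2\tau$. By \eqref{e:g1}
and \eqref{e:g2}, $g''\lesssim T_1+T_2+T_3\lesssim\tau^{1+\alpha}$ on the
segment, and $J_g(P_-,P_+)$ is the mean value of $g''$ over it. Moreover,
$h=0$ near $P_-$ and $h=sb$ near $P_+$.
\end{proof}

We can now determine how far apart the gradients at two given points can
be when $J_f(x,y)$ is bounded by a given number.

\begin{theorem}
\label{t:point}
Let $x$ and $y$ be distinct points of $C$, set $m=(x+y)/2$ and
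$R=\|x-y\|$, let $\tau\in\left]0,R\right]$, and set
\begin{equation}
\Phi=\tau^\alpha\bigg(\frac{\wid(m,\tau)}{\tau}\bigg)^{-(1-\alpha)/2}
\in\left]0,+\infty\right].
\end{equation}
Then, with $f$ ranging over $\DD(C)$, the following hold.
\begin{enumerate}
\item\label{t:pointi}
$\sup\menge{\|\nabla f(x)-\nabla f(y)\|}
{S(f)\leq 1,\;J_f(x,y)\leq\tau^{1+\alpha}}\asymp\Phi$.
\item\label{t:pointii}
$\sup\menge{\|\nabla f(x)-\nabla f(y)\|}
{H(f)\leq 1,\;J_f(x,y)\leq\tau^{1+\alpha}}\asymp\min\{\Phi,R^\alpha\}$.
\end{enumerate}
Both suprema are at most $5\Phi/\alpha$.
\end{theorem}
\begin{proof}
The bound $5\Phi/\alpha$ follows from \eqref{e:master2} with
$\Omega(r)=r^{1+\alpha}/\alpha$, and the bound $R^\alpha$ in
\ref{t:pointii} is \eqref{e:H}.

For the lower bounds, replacing $C$, $f$, and $\tau$ by $(C-m)/R$,
$R^{-1-\alpha}f(m+R\,\cdot)$, and $\tau/R$, we may assume that $m=0$ and
$R=1$. It suffices to find, for every $s\in\left]0,\Phi\right[$, a
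function $f\in\DD(C)$ such that
\begin{equation}
\label{e:goal}
S(f)\lesssim 1,\quad H(f)\lesssim 1+s,\quad
J_f(x,y)\lesssim\tau^{1+\alpha},\quad
\|\nabla f(x)-\nabla f(y)\|\gtrsim s.
\end{equation}
Indeed, we then divide $f$ by a constant depending on $\alpha$, and let
$s\uparrow\Phi$ for \ref{t:pointi} and $s\uparrow\min\{\Phi,1\}$ for
\ref{t:pointii}. Define $\vartheta\in\RPP$ by
$s=\tau^\alpha\vartheta^{-(1-\alpha)/2}$. The inequality $s<\Phi$ means
that $\wid(0,\tau)<\vartheta\tau$. Fix a unit vector $\ell\in\XX^*$ such
that $\pair{y-x}{\ell}=1$.

Suppose first that $\vartheta>1/2$, so that $s\leq 2\tau^\alpha$. The unit
sphere of $\XX^*$ is connected and contains $\pm\ell$, so it contains some
$u$ with $\pair{y-x}{u}=\tau$. The function
$f=|\pair{\cdot-x}{u}|^{1+\alpha}/(1+\alpha)$ satisfies $H(f)\leq 2$,
$J_f(x,y)=\tau^{1+\alpha}$, and $\|\nabla f(x)-\nabla f(y)\|=\tau^\alpha$.
This gives \eqref{e:goal}.

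Suppose now that $\vartheta\leq 1/2$. Take $u$ and $e$ from
Proposition~\ref{p:wedge}, take $W$, $g$, and $h$ from
Proposition~\ref{p:model}, and define the $3$-Lipschitz affine operator
\begin{equation*}
\Lambda\colon\XX\to\RR^3\colon z\mapsto
\big(\pair{z}{\ell},\pair{z}{u},2\tau+\pair{z}{e}\big).
\end{equation*}
By \eqref{e:wedge}, $\Lambda(C)\subset W$. Since $x=-y$, the first
coordinates of $\Lambda x$ and $\Lambda y$ are $-1/2$ and $1/2$. Their
third coordinates are at least $\tau$ and add up to $4\tau$, so they are
at most $3\tau$. Hence Proposition~\ref{p:model}\ref{p:modeliii} applies
to $P_-=\Lambda x$ and $P_+=\Lambda y$. The functions
$f_\pm=(g\pm h)\circ\Lambda$ belong to $\DD(C)$ and satisfy
$H(f_\pm)\lesssim 1+s$. Since $J_{f_+}$ and $J_{f_-}$ are nonnegative with
sum $2J_{g\circ\Lambda}$, we obtain
\begin{equation*}
S(f_\pm)\leq 2S(g\circ\Lambda)\leq 2H(g\circ\Lambda)\lesssim 1
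\quad\text{and}\quad
J_{f_\pm}(x,y)\leq 2J_g(P_-,P_+)\lesssim\tau^{1+\alpha}.
\end{equation*}
Finally, the vectors $\nabla f_+(y)-\nabla f_+(x)$ and
$\nabla f_-(y)-\nabla f_-(x)$ differ by $2su$, so one of them has norm at
least $s/2$. The corresponding function satisfies \eqref{e:goal}.
\end{proof}

Theorem~\ref{t:point} reduces the estimation of the constants
\eqref{e:kappa} to geometry. Here are the geometric facts that we need.

\begin{proposition}
\label{p:geom}
For distinct points $x$ and $y$ of $C$, write $m=(x+y)/2$ and $R=\|x-y\|$.
\begin{enumerate}
\item\label{p:geomi}
If $C$ is bounded, then $\theta$ is the ratio of its width to its
diameter. Otherwise, $\theta=\lim_{\tau\to+\infty}\wid(z,\tau)/\tau$ for
every $z\in C$.
\item\label{p:geomii}
If $\vartheta>\theta$, there exist distinct $x,y\in C$ such that
$\wid(m,R)\leq 2\vartheta R$.
\item\label{p:geomiii}
If $\dim\XX=2$, then $\wid(m,\tau)\geq\min\{\tau/4,\theta R/21\}$ for all
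distinct $x,y\in C$ and all $\tau\in\left]0,R\right]$.
\end{enumerate}
\end{proposition}
\begin{proof}
\ref{p:geomi}:
If $\tau\leq\tau'$, then
$z+(\tau/\tau')(C_{z,\tau'}-z)\subset C_{z,\tau}$. Hence
$\wid(z,\tau)/\tau$ decreases with $\tau$. In the bounded case, use
$C_{z,\diam C}=C$. In the unbounded case, the limit does not depend on $z$
because $\wid(z',\tau)\leq\wid(z,\tau+\|z-z'\|)$.

\ref{p:geomii}:
If $C$ is bounded, take $R\geq(\diam C)/2$. Otherwise, fix $x$ and note
that $\wid(m,R)\leq\wid(x,2R)\leq 2\vartheta R$ when $R$ is large.

\ref{p:geomiii}:
We may assume that $\theta>0$. Set $d=y-x$ and let $u\in\XX^*$ be a unit
vector. If $|\pair{d}{u}|\geq R/4$, the values of $u$ at the points
$m\pm\tau d/(2R)\in C_{m,\tau}$ differ by at least $\tau/4$. Otherwise,
take $v\in\XX$ with $\|v\|=\pair{v}{u}=1$; then $(d,v)$ is a basis of
$\XX$. Let $u'\in\XX^*$ be a unit vector that vanishes at $d$. Since
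$\wid(m,R)\geq\theta R$, there exists $z=m+\lambda d+\mu v\in C_{m,R}$
such that $|\mu|\geq|\pair{z-m}{u'}|\geq\theta R/3$. Applying $u$ to $z-m$
gives $|\mu|\leq R+|\lambda|R/4$, while $|\lambda|R\leq R+|\mu|$. Hence
$|\lambda|\leq 3$, so that $m-\lambda d/6\in[x,y]$ and
\begin{equation*}
m+\frac{\mu}{7}v=\frac17z+\frac67\Big(m-\frac{\lambda}{6}d\Big)\in C.
\end{equation*}
Thus $u$ oscillates by at least $\min\{\tau,\theta R/21\}$ on $C_{m,\tau}$.
\end{proof}

\begin{theorem}
\label{t:global}
Let $\alpha\in\left]0,1\right[$. Then the following hold.
\begin{enumerate}
\item\label{t:globali}
$\kappa_{SH}\asymp\theta^{-(1-\alpha)/2}$ and
$\kappa_{SK}\asymp\theta^{-(1-\alpha^2)/2}$.
\item\label{t:globalii}
$\theta^{-\alpha(1-\alpha)}\lesssim\kappa_{HK}
\lesssim\theta^{-(1-\alpha^2)/2}$.
\item\label{t:globaliii}
If $\dim\XX=2$, then $\kappa_{HK}\asymp\theta^{-\alpha(1-\alpha)}$.
\item\label{t:globaliv}
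If $C$ contains a line, then $\kappa_{HK}\asymp\theta^{-(1-\alpha^2)/2}$.
\end{enumerate}
In particular, each of the three constants is finite if and only if
$\theta>0$.
\end{theorem}
\begin{proof}
We keep the notation of Theorem~\ref{t:point} and write
$\Delta=\|\nabla f(x)-\nabla f(y)\|$. For the upper bounds we may assume
that $\theta>0$. For the lower bounds we fix
$\vartheta\in\left]\theta,3\right]$ and let $\vartheta\downarrow\theta$
at the end.

\ref{t:globali}:
Suppose that $S(f)\leq 1$. If $\tau\in\left]0,R\right]$ and
$J_f(x,y)\leq\tau^{1+\alpha}$, then Theorem~\ref{t:point} gives
$\Delta\leq(5/\alpha)\theta^{-(1-\alpha)/2}\tau^\alpha$. The choice
$\tau=R$ bounds $H(f)$. The infimum of the admissible values of $\tau$ is
$J_f(x,y)^{1/(1+\alpha)}$, and passing to it bounds $K(f)$. Conversely,
take $x$ and $y$ as in Proposition~\ref{p:geom}\ref{p:geomii} and
$\tau=R$. Theorem~\ref{t:point}\ref{t:pointi} provides $f$ with
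$S(f)\leq 1$ and $\Delta\gtrsim R^\alpha\vartheta^{-(1-\alpha)/2}$. Hence
$H(f)\gtrsim\vartheta^{-(1-\alpha)/2}$ and
$K(f)\gtrsim\vartheta^{-(1-\alpha^2)/2}$.

\ref{t:globalii}:
The upper bound follows from $\kappa_{HK}\leq\kappa_{SK}$. For the lower
bound, take the same $x$ and $y$, and define $\tau\in\left]0,R\right]$ by
$\tau^{1+\alpha}=(\vartheta/3)^{1-\alpha}R^{1+\alpha}$. Since
$\wid(m,\tau)\leq 2\vartheta R$, we have
$\Phi^2\geq\tau^{1+\alpha}(2\vartheta R)^{\alpha-1}\geq R^{2\alpha}/6$.
Theorem~\ref{t:point}\ref{t:pointii} provides $f$ with $H(f)\leq 1$,
$J_f(x,y)\leq\tau^{1+\alpha}$, and $\Delta\gtrsim R^\alpha$. Hence
$K(f)\gtrsim(R/\tau)^{\alpha(1+\alpha)}\geq\vartheta^{-\alpha(1-\alpha)}$.

\ref{t:globaliii}:
Suppose that $H(f)\leq 1$, that $\Delta>0$, and that
$J_f(x,y)\leq\tau^{1+\alpha}$ with $\tau\in\left]0,R\right]$. Then
$R\geq\Delta^{1/\alpha}$. By Theorem~\ref{t:point} and
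Proposition~\ref{p:geom}\ref{p:geomiii}, either $\Delta\lesssim\tau^\alpha$
or
\begin{equation*}
\Delta^2\lesssim\tau^{1+\alpha}(\theta R)^{\alpha-1}
\leq\tau^{1+\alpha}\theta^{\alpha-1}\Delta^{(\alpha-1)/\alpha}.
\end{equation*}
Since $\theta\leq 2$, both cases yield
$\Delta^{1+\alpha}\lesssim\theta^{-\alpha(1-\alpha)}\tau^{\alpha(1+\alpha)}$.
Taking the infimum over $\tau$, we get
$K(f)\lesssim\theta^{-\alpha(1-\alpha)}$. The lower bound is in
\ref{t:globalii}.

\ref{t:globaliv}:
Let $m$ lie on a line contained in $C$. By
Proposition~\ref{p:geom}\ref{p:geomi}, $\wid(m,\tau)\leq\vartheta\tau$ for
some $\tau\in\RPP$. Choose $x$ and $y$ on the line, with midpoint $m$, so
far apart that $R\geq\tau$ and
$R^\alpha\geq\tau^\alpha\vartheta^{-(1-\alpha)/2}$.
Theorem~\ref{t:point}\ref{t:pointii} provides $f$ with $H(f)\leq 1$,
$J_f(x,y)\leq\tau^{1+\alpha}$, and
$\Delta\gtrsim\tau^\alpha\vartheta^{-(1-\alpha)/2}$. Hence
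$K(f)\gtrsim\vartheta^{-(1-\alpha^2)/2}$. The upper bound is in
\ref{t:globalii}.
\end{proof}

\begin{remark}
We add some examples and comparisons.
\begin{itemize}
\item[(a)]
Bounded convex sets and convex cones with nonempty interior have
$\theta>0$, and so does the positive cone of $L^2(0,1)$. A strip, the
epigraph of a parabola, and $\menge{x\in L^2(0,1)}{0\leq x\leq 1}$ have
$\theta=0$. Thus, $\alpha=1$ is the only exponent for which the
Baillon-Haddad constant $\kappa_{HK}$ is finite on all domains.
\item[(b)]
Let $\varepsilon\in\left]0,1\right]$. The sector
$\{|b|<\varepsilon c\}$ in the Euclidean plane and its product with $\RR$
both have $\theta\asymp\varepsilon$. Yet $\kappa_{HK}$ is of order
$\varepsilon^{-\alpha(1-\alpha)}$ for the first set, and of the larger
order $\varepsilon^{-(1-\alpha^2)/2}$ for the second.
\item[(c)]
Let $C$ be open and bounded, and let $\eta$ be the ratio of its diameter
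to its inradius, so that $\theta\geq 2/\eta$. The bound on $\kappa_{SH}$
that results from \cite[Theorem~1.10]{Krys21}, where $f$ need not be
convex, is of order $\eta$. By
Theorem~\ref{t:global}\ref{t:globali}, convexity lowers it to order
$\eta^{(1-\alpha)/2}$. The domains in $\RR^n$ for which a bound exists in
the nonconvex problem are characterized in \cite{Krys21,Krys24}.
\item[(d)]
The upper bound can be made to tend to the Baillon-Haddad constant as
$\alpha\uparrow 1$. Let $\theta>0$ and $S(f)\leq 1$. If $J_f(x,y)>0$, use
\eqref{e:master2} with $\tau^{1+\alpha}=\alpha(1-\alpha)^2J_f(x,y)$;
otherwise, let $\tau\downarrow 0$. This gives
\begin{equation*}
\kappa_{SK}\leq\alpha^{-1}(1-\alpha)^{\alpha-1}(5-4\alpha)^{1+\alpha}\,
\theta^{-(1-\alpha^2)/2},
\end{equation*}
and the right-hand side tends to $1$.
\end{itemize}
\end{remark}

\section{The best constant on the whole space}
\label{sec:4}

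When $C=\XX$ and $H(f)\leq 1$, the classical inequality recalled in the
introduction is
\begin{equation}
\label{e:classical}
(\forall x\in\XX)(\forall y\in\XX)\quad
J_f(x,y)\geq\frac{2\alpha}{1+\alpha}
\|\nabla f(x)-\nabla f(y)\|^{1+1/\alpha}.
\end{equation}
On the real line, the factor $2\alpha/(1+\alpha)$ can be replaced by $1$.
Our last result shows that it cannot be increased in any space of
dimension at least $2$, including the Euclidean plane.

\begin{theorem}
\label{t:whole}
Suppose that $C=\XX$ and let $\alpha\in\left]0,1\right]$. Then
\begin{equation}
\kappa_{HK}=\kappa_{SK}=\bigg(\frac{1+\alpha}{2\alpha}\bigg)^\alpha.
\end{equation}
\end{theorem}
\begin{proof}
Set $\gamma=1+1/\alpha$. We first recall the standard proof of the upper
bound. If $S(f)\leq 1$, then \eqref{e:breg} gives, for all $x$, $y$, and
$v$ in $\XX$,
\begin{equation*}
0\leq D_f(y+v,x)\leq D_f(y,x)+\pair{v}{\nabla f(y)-\nabla f(x)}
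+\frac{\|v\|^{1+\alpha}}{1+\alpha}.
\end{equation*}
Taking the infimum over $v$ yields
$D_f(y,x)\geq\|\nabla f(x)-\nabla f(y)\|^\gamma/\gamma$. Exchanging $x$
and $y$ and adding, we get \eqref{e:classical}. Hence
$\kappa_{HK}\leq\kappa_{SK}\leq(\gamma/2)^\alpha$.

For the lower bound, fix $\delta\in\left]0,1/2\right[$ and a smooth
compactly supported function $\lambda\colon\RR\to[0,1]$ such that
$\lambda(r)=r$ on $[\delta,1-\delta]$. Let $\mu$ be the $C^2$ function
that vanishes on $[\delta,1-\delta]$ and satisfies $\mu''=|\lambda''|$.
For $p\in[0,1]$ and $(t,r)\in\RR^2$, set
\begin{equation*}
G(p,r)=\frac{(1-\lambda(r))p^\gamma+\lambda(r)(1-p)^\gamma}{\gamma}-\mu(r),
\qquad
F(t,r)=\max_{p\in[0,1]}\big(pt-G(p,r)\big).
\end{equation*}
The choice of $\mu$ ensures that $\partial_r^2G\leq 0$. Hence $F$ is a
maximum of convex functions, and it is convex. We have
$\partial_pG=(1-\lambda)p^{1/\alpha}-\lambda(1-p)^{1/\alpha}$, and
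$p\mapsto p^{1/\alpha}$ is superadditive. Consequently, for
$0\leq p'<p\leq 1$ and all $r$ and $r'$ in $\RR$,
\begin{equation}
\label{e:Gp}
\partial_pG(p,r)-\partial_pG(p',r')
\geq(p-p')^{1/\alpha}-|\lambda(r)-\lambda(r')|.
\end{equation}
In particular, $G(\cdot,r)$ is strictly convex, and the maximum defining
$F(t,r)$ is attained at a single point $P(t,r)$. If
$p=P(t,r)>P(t',r')=p'$, then $p>0$ and $p'<1$, so optimality gives
$t\geq\partial_pG(p,r)$ and $t'\leq\partial_pG(p',r')$. By \eqref{e:Gp},
\begin{equation}
\label{e:P}
|P(t,r)-P(t',r')|\leq|t-t'|^\alpha+|\lambda(r)-\lambda(r')|^\alpha.
\end{equation}
Since the maximizer is unique, Danskin's theorem shows that $F$ is of
class $C^1$, with
\begin{equation*}
\partial_tF=P\quad\text{and}\quad
\partial_rF=\lambda'(r)\frac{P^\gamma-(1-P)^\gamma}{\gamma}+\mu'(r).
\end{equation*}
The functions $\lambda$, $\lambda'$, and $\mu'$ are bounded and Lipschitz
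continuous. Hence $\partial_rF$ is $\alpha$-H\"older continuous on $\RR^2$.
Furthermore, $\partial_pG(0,\delta)=-\delta$ and
$\partial_pG(1,1-\delta)=\delta$, so that
\begin{equation}
\label{e:ends}
\nabla F(-\delta,\delta)=(0,-1/\gamma)\quad\text{and}\quad
\nabla F(\delta,1-\delta)=(1,1/\gamma).
\end{equation}

Now let $u$ and $e$ be linearly independent unit vectors in $\XX^*$. For
$\varepsilon\in\left]0,1\right]$, set
$L_\varepsilon z=(\pair{z}{u},\varepsilon\pair{z}{e})$ and
$f_\varepsilon=F\circ L_\varepsilon$. Then
$\nabla f_\varepsilon=(P\circ L_\varepsilon)u
+\varepsilon(\partial_rF\circ L_\varepsilon)e$, and \eqref{e:P} gives
$H(f_\varepsilon)\leq 1+O(\varepsilon^\alpha)$ for fixed $\delta$. Since
$L_\varepsilon$ is surjective, we can choose $x$ and $y$ such that
$L_\varepsilon x=(-\delta,\delta)$ and $L_\varepsilon y=(\delta,1-\delta)$.
By \eqref{e:ends},
\begin{equation*}
\nabla f_\varepsilon(y)-\nabla f_\varepsilon(x)
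=u+\frac{2\varepsilon}{\gamma}e
\quad\text{and}\quad
J_{f_\varepsilon}(x,y)=2\delta+\frac{2(1-2\delta)}{\gamma}.
\end{equation*}
Since $K(f_\varepsilon)\leq\kappa_{HK}H(f_\varepsilon)$, letting
$\varepsilon\downarrow 0$ yields
$1\leq\kappa_{HK}(2\delta+2(1-2\delta)/\gamma)^\alpha$. Letting
$\delta\downarrow 0$, we conclude that $\kappa_{HK}\geq(\gamma/2)^\alpha$.
\end{proof}

\begin{remark}
Our values of $\kappa_{HK}$ and $\kappa_{SK}$ are exact when $\alpha=1$ or
$C=\XX$. In the other cases, the estimates of Section~\ref{sec:3} hold
only up to factors that depend on $\alpha$, and we do not know the exact
constants even for a half-plane. We have also not determined whether
\eqref{e:master2} is optimal for moduli other than powers.
\end{remark}

\begin{thebibliography}{99}

\bibitem{Bail77}
J.-B. Baillon and G. Haddad, Quelques propri\'et\'es des op\'erateurs
angle-born\'es et $n$-cycliquement monotones, \emph{Israel J. Math.} 26
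(1977), 137--150.

\bibitem{Baus10}
H. H. Bauschke and P. L. Combettes, The Baillon-Haddad theorem revisited,
\emph{J. Convex Anal.} 17 (2010), 781--787.

\bibitem{Berg20}
G. O. Berger, P.-A. Absil, R. M. Jungers, and Yu. Nesterov, On the quality
of first-order approximation of functions with H\"older continuous
gradient, \emph{J. Optim. Theory Appl.} 185 (2020), 17--33.

\bibitem{Byrn15}
C. L. Byrne, On a generalized Baillon-Haddad theorem for convex functions
on Hilbert space, \emph{J. Convex Anal.} 22 (2015), 963--967.

\bibitem{Dror20}
Y. Drori, On the properties of convex functions over open sets,
\emph{J. Convex Anal.} 27 (2020), 1303--1314.

\bibitem{Dunn76}
J. C. Dunn, Convexity, monotonicity, and gradient processes in Hilbert
space, \emph{J. Math. Anal. Appl.} 53 (1976), 145--158.

\bibitem{Krys24}
V. Kry\v{s}tof, Functions on a convex set which are both
$\omega$-semiconvex and $\omega$-semiconcave II, arXiv:2403.14901 (2024).

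\bibitem{Krys21}
V. Kry\v{s}tof and L. Zaj\'{\i}\v{c}ek, Functions on a convex set which are
both $\omega$-semiconvex and $\omega$-semiconcave, arXiv:2103.00524 (2021).

\bibitem{Pere21}
P. P\'erez-Aros and E. Vilches, An enhanced Baillon-Haddad theorem for
convex functions defined on convex sets, \emph{Appl. Math. Optim.} 83
(2021), 2241--2252.

\bibitem{Rock70}
R. T. Rockafellar, \emph{Convex Analysis}, Princeton University Press, 1970.

\bibitem{Wach22}
D. Wachsmuth and G. Wachsmuth, A simple proof of the Baillon-Haddad theorem
on open subsets of Hilbert spaces, arXiv:2204.00282 (2022).

\bibitem{Ying17}
Y. Ying and D.-X. Zhou, Unregularized online learning algorithms with
general loss functions, \emph{Appl. Comput. Harmon. Anal.} 42 (2017),
224--244.

\bibitem{Zali02}
C. Z\u{a}linescu, \emph{Convex Analysis in General Vector Spaces}, World
Scientific, 2002.

\bibitem{Zoll26}
A. Zoll and B. Grimmer, Inexactly smooth performance estimation and new
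optimized gradient methods, arXiv:2606.01505 (2026).

\end{thebibliography}

\end{document}
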